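# Optimal Gaussian approximation of matricial circular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the \*-moments of a matricial circular system, up to a fixed large order, can be reproduced by $n\times n$ Gaussian matrices under a partial trace over $n_1$ coordinates. The entries are centered and independent, and their variances form an arbitrary symmetric matrix with bounded row sums. For small $n_1/n$, we find the best possible error up to constants. It is $(n_1/n)^{1/\kappa}$, with an additional term $n^{-2/(2\kappa+1)}$ in an explicitly described case. Here $\kappa$, assumed finite, counts the irreversible steps of the covariance matrix. The result covers the joint distribution of the blocks, the sums of blocks of two or more independent copies, and a single matrix approximating the circular analog of a law with given Jacobi coefficients. In particular, Lenczewski's model of the circular Kesten distribution with $\beta_1\ne\beta_2$ has the optimal error $n_1/n$. Variances of order $1/n$ can produce exactly those Jacobi sequences which are 2-periodic from the second term on.

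## 1. Introduction

Voiculescu [14] showed that Gaussian matrices with i.i.d. entries converge to circular operators. Non-identical variances were treated by Shlyakhtenko [13], and rectangular blocks by Benaych-Georges [2]. Lenczewski [8] realized the limits of blocks under partial traces as the *matricial circular operators* $\zeta_{p,q}(u)$, considered in vector states $\Psi_q$. Following the Hermitian construction in [7], he also obtained a model for the *circular Kesten distribution* [8, Theorem 8.1].

Two features of these results call for an explanation. First, the operators exist for every nonnegative covariance matrix $B=(b_{p,q})$, but [8, Theorem 4.1] reaches only $B=DV$, with $D$ diagonal and $V$ symmetric. Second, the Kesten model takes the trace over an evanescent block of size $n_1=o(n)$, and it makes an error of order $n_1/n$. One might hope to reach other covariances, or to cancel this error, by choosing the variances more carefully. We determine what can be gained in this way.

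We allow centered Gaussian matrices with independent entries whose variances form *any* symmetric matrix with row sums at most a constant $R$. The variances need not be constant on blocks or of order $1/n$. The partial trace may run over any $n_1$ coordinates.

Draw an arrow $q\to p$ when $b_{p,q}>0$, and call it *one-way* if $b_{q,p}=0$. Merge the colors which the moments cannot distinguish, and let $\kappa$ be the largest number of one-way arrows on a walk starting at $q$. Our main results are the following.

1. Suppose that $\kappa<\infty$ and that $n_1/n$ is small enough. The best possible error in the \*-moments up to a fixed, sufficiently large order is comparable to
$$
\left(\frac{n_1}{n}\right)^{1/\kappa}\qquad\text{or}\qquad\left(\frac{n_1}{n}\right)^{1/\kappa}+n^{-2/(2\kappa+1)},
$$
according as all arrows leaving $q$ are one-way or not (Theorem 6.1). For $\kappa=0$ this means $n^{-2}$. The statement holds for the joint distribution of the blocks. It also holds for the sums of blocks if there are at least two i.i.d. matrices. For the sum of blocks of one matrix and a general $B$, we prove it with the square of the largest variance added to the error.

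2. No such addition is needed for the distributions which give weight $\beta_j$ to each pair of depth $j$ in a noncrossing pair partition. For them, $\kappa$ is the last index with $\beta_\kappa\ne\beta_{\kappa+2}$ (Theorem 7.1). Thus, for $\beta_1\neq\beta_2$, the evanescent block in the Kesten model is necessary within our class, and the error of that model is optimal.

3. Every covariance matrix has a Gaussian model if variances larger than $1/n$ are allowed. For a finite matrix, variances $O(1/n)$ suffice if and only if it has the form $DV$ after indistinguishable colors are merged and inaccessible ones removed (Theorem 6.2). This is a converse to [8, Theorem 4.1].

Several ingredients have earlier sources. The expression of limit moments by tree homomorphisms is standard, see [15]. The relation between trees and the merging of colors is that of color refinement [4, 5], and we use the measure-theoretic viewpoint of [6] in Theorem 6.2. Lemma 2.1 is a triangularity argument of a familiar kind, as in [12]. Fourth moments were used to force constant row sums in [9]; Proposition 3.1 carries this idea to every depth at finite $n$. The counting in Section 4 is a quantitative form of the mass transport principle, see [1].

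The von Neumann algebras associated with depth-dependent weights were studied by Ricard [11] and, for periodic weights, by Crismale, Lu and Ricard [3]. By [11], the algebra associated with the circular Kesten distribution is a II$_1$ factor when $|\beta_1/\beta_2-1|\le 1/\sqrt2$. Our lower bound holds in this range too, so it is not explained by the absence of a trace. We know of no earlier lower bound for these approximations which is uniform over the variance profile.

Section 2 contains the definitions and the passage from moments to trees. In Section 3 we show when the finite-size corrections are controlled by the error itself. The lower bound is proved in Section 4, and the matching models are built in Section 5. The general theorems are given in Section 6 and applied to Kesten distributions in Section 7.

## 2. Systems, models and trees

**Definition 2.1.** A *system* is a pair $(B,\lambda)$. Here $B=(b_{p,q})$ is a nonnegative matrix indexed by a finite or countable set of *colors*, with finitely many nonzero entries in each column and bounded column sums. The map $\lambda$ sends colors to a finite set of *labels*.

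We write $q\to p$ if $b_{p,q}>0$. This arrow is *two-way* if also $b_{q,p}>0$, and *one-way* otherwise. In particular, loops are two-way. The system is *resolving* if the arrows leaving any given color end at colors with distinct labels.

We fix a system, a color $q$ with at least one outgoing arrow, an integer $t\ge1$, and a number $R$ at least twice as large as every column sum of $B$.

A *word of order* $2k$ is a monomial
$$
w=I_{l_0}z_{u_1}^{\epsilon_1}I_{l_1}\cdots z_{u_{2k}}^{\epsilon_{2k}}I_{l_{2k}},\qquad u_i\in[t],\quad \epsilon_i\in\{1,*\},
$$
where the $l_i$ are labels and $l_{2k}=l_0$. All moments of odd order, or with $l_{2k}\neq l_0$, vanish in what follows. A monomial written without the symbols $I_l$ stands for the sum over all labels.

Let $\zeta_{p,p'}(u)$ be the matricial circular operators of [8] with $B(u)=B$, and let $P_p$ be the canonical projection associated with the color $p$. We define $\Psi_q(w)$ by substituting
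$$
z_u\mapsto\zeta(u)=\sum_{p,p'}\zeta_{p,p'}(u),\qquad I_l\mapsto\sum_{\lambda(p)=l}P_p .
$$
Each moment involves only finitely many colors.

The labels specify what is observed. If $\lambda$ is injective, the words give the joint \*-distribution of the blocks, as in [8, Theorem 4.1]. Such a system is resolving. If $\lambda$ is constant, they give the \*-distribution of the sums $\zeta(u)$, as in [8, Theorem 8.1].

**Definition 2.2.** A *model of size* $(n,n_1)$ consists of:

1. a symmetric nonnegative matrix $(\sigma_{xy})_{x,y\in[n]}$ with row sums at most $R$;
2. an assignment of labels to the elements of $[n]$;
3. a set $N\subseteq[n]$ with $n_1\geq 1$ elements.

Let $Y(1),\ldots,Y(t)$ be matrices whose entries are independent circularly symmetric complex Gaussian variables with $\mathbb E|Y_{xy}(u)|^2=\sigma_{xy}$. In a word $w$, substitute $Y(u)$ for $z_u$, and the projection onto the coordinates labelled $l$ for $I_l$. Put
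$$
\tau(w)=\frac1{n_1}\sum_{x\in N}\mathbb E\,w_{xx},\qquad
\mathcal E_K=\max_{w\text{ of order}\le 2K}|\tau(w)-\Psi_q(w)|,\qquad \sigma_{\max}=\max_{x,y}\sigma_{xy}.
$$
A sequence of models *converges* if $\mathcal E_K\to0$ for every $K$.

Positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the system, $q$, $t$, $R$ and $K$. They never depend on the model. For a function $f$ on $[n]$ we write
$$
\langle f\rangle=\frac1{n_1}\sum_{x\in N}f(x),\qquad (Sf)(x)=\sum_y\sigma_{xy}f(y).
$$

A pair partition $\pi$ of $[2k]$ is *adapted* to $w$ if every block $\{i,j\}$ satisfies
$$
u_i=u_j,\qquad \epsilon_i\ne\epsilon_j,\qquad l_{i-1}=l_j,\qquad l_i=l_{j-1}.
$$
It then defines a connected labelled multigraph $G_\pi$. The vertices are $0,\ldots,2k$, subject to $0\sim2k$ and to $i-1\sim j$, $i\sim j-1$ for every block $\{i,j\}$. This block gives one edge, joining $i-1$ to $i$. The root is $0$. By the usual genus expansion [10, Lecture 22], $G_\pi$ is a tree if $\pi$ is noncrossing, and otherwise it has at most $k-1$ vertices.

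For a rooted labelled multigraph $G$ and $x\in[n]$, let
$$
G(x)=\sum_\phi\ \prod_{\text{edges }\{v,v'\}}\sigma_{\phi(v)\phi(v')}.
$$
The sum is over the label-preserving maps $\phi$ from the vertices to $[n]$ which send the root to $x$. For a tree $T$ and a color $p$, define $\widehat T(p)$ in the same way, using maps to colors and the edge weights $b_{\phi(\mathrm{child}),\phi(\mathrm{parent})}$. The moment formula [8, Lemma 5.1] and Wick's formula read
$$
\Psi_q(w)=\sum_{\substack{\pi\text{ adapted}\\ \text{noncrossing}}}\widehat G_\pi(q),\qquad
\tau(w)=\sum_{\pi\text{ adapted}}\langle G_\pi\rangle. \tag{2.1}
$$
Every term in these sums is nonnegative.

Let $\mathcal T$ be the real vector space with basis the rooted labelled trees. Multiply trees by gluing their roots, the product being zero if the root labels differ. This makes $\mathcal T$ a commutative algebra, whose unit is the sum of the one-vertex trees. Let $ST$ be obtained by joining a new root to the root of $T$ and summing over its label. The evaluations $f\mapsto f(x)$ and $f\mapsto\widehat f(p)$ are unital homomorphisms, and
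$$
(Sf)(x)=\sum_y\sigma_{xy}f(y),\qquad \widehat{Sf}(p)=\sum_{p'}b_{p',p}\widehat f(p'). \tag{2.2}
$$
A tree with $k$ edges satisfies $0\le T(x)\le R^k$. Hence each $f\in\mathcal T$ is bounded uniformly over all models.

**Lemma 2.1.** *Let $\operatorname{pl}(w)\in\mathcal T$ be the sum of $G_\pi$ over the noncrossing $\pi$ adapted to $w$. Every tree with $k$ edges is an integer combination of elements $\operatorname{pl}(w)$, where $w$ has order $2k$ and contains only the letters $z_1,z_1^*$.*

*Proof.* Following the contour of the tree represents it as $G_\pi$ with $\pi$ noncrossing. Let $w$ carry the labels met along the contour, with $z_1$ at the left legs of $\pi$ and $z_1^*$ at its right legs.

Let $\pi'$ be any noncrossing pair partition adapted to $w$. In each of its blocks, the left leg is at most the position of the letter $z_1$. So the sum of the left legs of $\pi'$ is at most that of $\pi$. Equality forces the same set of left legs, and hence $\pi'=\pi$. The assertion follows by induction on this sum. $\blacksquare$

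Call two colors *equivalent* if every $\widehat f$ takes the same value on them. By (2.1) and Lemma 2.1, this means that their states agree on all words. A system is *reduced* if distinct colors are inequivalent. This is automatic when $\lambda$ is injective.

**Proposition 2.1.**

1. *Let $F$ be a finite set of pairwise inequivalent colors and let $p\in F$. There is a square $\chi_p\in\mathcal T$ such that $\widehat\chi_p$ restricted to $F$ is the indicator of $p$.*
2. *Merging equivalent colors gives a reduced system with the same moments. It is resolving if the original system is.*

*Proof.* For each $p'\in F\setminus\{p\}$, choose a tree $T$ separating $p$ from $p'$. The product of the elements
$$
\left(\frac{T-\widehat T(p')}{\widehat T(p)-\widehat T(p')}\right)^2
$$
proves (1).

Let $p_1\sim p_2$. Apply (1) to representatives of the classes reached from $p_1$ or $p_2$ in one step. The equality $\widehat{S\chi_p}(p_1)=\widehat{S\chi_p}(p_2)$ shows that
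$$
b_{[p],[p_1]}=\sum_{p'\sim p}b_{p',p_1}
$$
is well defined. Equivalent colors have the same label. By (2.2) and induction on the number of edges, the new system has the same tree evaluations. The arrows leaving a class come from those leaving any one representative, which gives the last assertion. $\blacksquare$

**Definition 2.3.** For a reduced system, let $\kappa\in\{0,1,\ldots,\infty\}$ be the supremum of the number of one-way arrows, counted with repetitions, on a walk $q=q_0\to q_1\to\cdots\to q_L$.

## 3. Crossing pair partitions

The combinations in Lemma 2.1 have coefficients of both signs. Crossing terms could therefore cancel errors in the tree terms. We measure them by
$$
\Theta(x)=\sum_y\sigma_{xy}^3,\qquad \Lambda(x)=\sigma_{xx}^2,\qquad
\gamma_k=\sum_{j=0}^{k-3}\langle S^j\Theta\rangle+\sum_{j=0}^{k-2}\langle S^j\Lambda\rangle .
$$
Clearly
$$
\gamma_k\le C\sigma_{\max}^2. \tag{3.1}
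$$

The pair partition $(13)(24)$ gives two loops, and $(14)(25)(36)$ gives a triple edge. If we surround them by $j$ nested pairs and sum over labels, their contributions to (2.1) are $\langle S^j\Lambda\rangle$ and $\langle S^j\Theta\rangle$, respectively.

**Lemma 3.1.** *If $\pi$ is a crossing pair partition of $[2k]$, $k\le K$, then $\langle G_\pi\rangle\le C\gamma_k$. Consequently, every tree $T$ with $k\le K$ edges satisfies*
$$
|\langle T\rangle-\widehat T(q)|\le C(\mathcal E_K+\gamma_k). \tag{3.2}
$$

*Proof.* We may drop the restrictions imposed by labels. Given a map $\phi$ from the vertices to $[n]$, let $\sigma_e$ be the resulting weight of the edge $e$. Choose a spanning tree $H$ of maximal total weight. It has at most $k-2$ edges, so at least two edges lie outside it.

By maximality, an edge outside $H$ is either a loop or has weight at most that of some edge of $H$. All weights are at most $R$. Hence
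$$
\prod_e\sigma_e\le C\Big(\prod_{e\in H}\sigma_e\Big)\Big(\sum_{e\in H}\sigma_e^2+\sum_v\Lambda(\phi(v))\Big).
$$
Sum the right side over all $H$ and $\phi$. In the term indexed by $e$ or $v$, keep the path from the root through $e$, or to $v$. Sum out the other vertices leaf by leaf, at the cost of a factor $R$ each. What remains is $S^j\Theta$ with $j\le k-3$, or $S^j\Lambda$ with $j\le k-2$.

This proves the first assertion. The second follows from (2.1) and Lemma 2.1. $\blacksquare$

**Proposition 3.1.** *If $t\ge2$, or if the system is resolving, then $\gamma_K\le C\mathcal E_K$.*

*Proof.* Write $\mathcal E=\mathcal E_K$. For $t\ge2$, consider the monomials
$$
z_1^j\,(z_1z_2z_1^*z_2^*)\,z_1^{*j},\qquad z_1^j\,(z_1z_1z_2z_1^*z_1^*z_2^*)\,z_1^{*j}
$$
of order at most $2K$. If stars are read as inverses, they are nontrivial elements of a free group. Thus they have no adapted noncrossing pair partition, and $\Psi_q$ vanishes on them. Their values under $\tau$ are at least $\langle S^j\Lambda\rangle$ and $\langle S^j\Theta\rangle$, respectively. This settles the case $t\ge2$.

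Now let the system be resolving, and write $z=z_1$.

*Step 1: deviations along paths.* Let $\mathbf 1_l$ be the indicator of the coordinates labelled $l$. For a sequence of labels $a=(l_0,\ldots,l_j)$, put
$$
\langle f\rangle_a=\big\langle \mathbf 1_{l_0}S(\mathbf 1_{l_1}S(\cdots S(\mathbf 1_{l_j}f)))\big\rangle .
$$
Given one more label $l$, there is at most one walk $q=q_0\to\cdots\to q_j\to p$ with labels $(a,l)$. Let $\beta(a,l)=b_{p,q_j}$ if this walk exists, and $\beta(a,l)=0$ otherwise. Define
$$
\delta_{a,l}=S\mathbf 1_l-\beta(a,l),\qquad
M_j=\max_{a,l}|\langle\delta_{a,l}\rangle_a|,\qquad
V_j=\max_{a,l}\langle\delta_{a,l}^2\rangle_a,
$$
where $a$ has $j+1$ entries.

An edge $e$ of a tree $T$ determines the labels $(a,l)$ of the path from the root through $e$. We write $\beta_e,\delta_e$ for $\beta(a,l),\delta_{a,l}$, and call $j$ the *level* of $e$. If the root has label $\lambda(q)$, then $\widehat T(q)=\prod_e\beta_e$. Otherwise $\widehat T(q)=0$.

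*Step 2: expansion of a tree.* Starting from the leaves, apply at every edge the identity
$$
S(\mathbf 1_l(s+f))=s\beta_e+s\delta_e+S(\mathbf 1_lf),\qquad s\in\mathbb R,
$$
and multiply out. The result is a sum over the sets $A$ of edges in which no edge is a descendant of another.

The term indexed by $A$ is the evaluation of the subtree joining the root to the parent ends of the edges of $A$, with $\delta_e$ inserted at the parent end of each $e\in A$. Its coefficient is the product of $\beta_e$ over the edges lying neither in $A$ nor in this subtree. After averaging over $N$, there are three cases.

- For $A=\emptyset$ we obtain $\widehat T(q)+O(\mathcal E)$, by the words of order zero.
- A single edge of level $j$ gives $O(M_j)$.
- A set containing two edges of levels $i,j$ gives $O(\sqrt{V_iV_j})$. To see this, bound the remaining factors $\delta_e$ by constants, apply the Cauchy–Schwarz inequality, and sum out the side branches.

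Let $T$ have $k$ edges. Call it a *path* if it is a path starting at the root. Call it a *fork* if it is such a path of length $k-2$ with two leaves attached at its end. Only a path has an edge of level $k-1$, and only a fork has two edges of level $k-2$.

*Step 3: induction.* We prove for $k\le K$ that
$$
\gamma_k,\quad M_0,\ldots,M_{k-1},\quad V_0,\ldots,V_{k-2}\quad\text{are all }O(\mathcal E).
$$
This is trivial for $k=0$. Assume it for $k-1$. By Step 2, a path with $k$ edges and labels $(a,l)$ satisfies
$$
\langle T\rangle-\widehat T(q)=\langle\delta_{a,l}\rangle_a+O(\mathcal E). \tag{3.3}
$$
For $k=1$ we have $\gamma_1=0$, so (3.2) and (3.3) suffice.

Let $k\ge2$ and $v=V_{k-2}$. A fork with $k$ edges, stem labels $a$ and leaf labels $l,l'$ satisfies
$$
\langle T\rangle-\widehat T(q)=\langle\delta_{a,l}\delta_{a,l'}\rangle_a+O(\mathcal E+\sqrt{\mathcal Ev}). \tag{3.4}
$$
A tree with $k$ edges which is neither a path nor a fork satisfies (3.4) without the first term on the right.

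For $a=(l_0,\ldots,l_{k-2})$, consider the word with letters
$$
z^{k-2}\,(zz^*z^*z)\,z^{*(k-2)}
$$
and labels $l_0,\ldots,l_{k-2},l,l_{k-2},l,l_{k-2},\ldots,l_0$. The fully nested pair partition, which is the only one giving a path, is not adapted to it. The one giving a fork is adapted. If $l=l_{k-2}$, then so is $(13)(24)$ surrounded by $k-2$ nested pairs. All other crossing terms are nonnegative and can be discarded. Therefore
$$
\mathcal E\ge\langle\delta_{a,l}^2\rangle_a+\mathbf 1_{\{l=l_{k-2}\}}\langle\Lambda\rangle_a-C(\mathcal E+\sqrt{\mathcal Ev}).
$$
Maximizing over $a,l$ gives $v\le C(\mathcal E+\sqrt{\mathcal Ev})$, so $v=O(\mathcal E)$. The same inequality then gives $\langle S^{k-2}\Lambda\rangle=O(\mathcal E)$. Moreover, $\langle T\rangle-\widehat T(q)=O(\mathcal E)$ for every tree with $k$ edges other than a path.

If $k\ge3$, consider next
$$
z^{k-3}\,(zzz^*z^*z^*z)\,z^{*(k-3)}.
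$$
Again the fully nested pair partition is not adapted, whereas $(14)(25)(36)$ surrounded by $k-3$ nested pairs is. Discarding the other crossing terms gives $\langle S^{k-3}\Theta\rangle=O(\mathcal E)$.

We have shown that $\gamma_k=O(\mathcal E)$. Finally, (3.2) and (3.3) give $M_{k-1}=O(\mathcal E)$, which completes the induction. $\blacksquare$

## 4. The cost of a one-way arrow

A symmetric profile can imitate a one-way arrow only by spreading mass over many more coordinates. The model is not assumed to have blocks corresponding to the colors. The nonnegative functions $\chi_p$ take the place of their indicators.

**Proposition 4.1.** *Let the system be reduced. Fix a walk $q=q_0\to\cdots\to q_L$, $L\ge1$, with $k$ one-way arrows, of which $k'$ come after the first step. There are $K$ and $c>0$ such that every model and every $\eta>0$ with $\mathcal E_K+\gamma_K\le\eta\le c$ satisfy*
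$$
\eta^k\ge c\,\frac{n_1}{n},\qquad \eta^{k'+1/2}\ge\frac cn,\qquad \eta^{k'}\sigma_{\max}\ge\frac cn . \tag{4.1}
$$

*Proof.* Apply Proposition 2.1(1) to the finite set of colors reachable from $q$ in at most $L+1$ steps. Write $\chi_j=\chi_{q_j}$ and $g_j=S\chi_{j-1}$. Give a sequence $\mathbf x=(x_0,\ldots,x_L)\in N\times[n]^L$ the nonnegative weight
$$
\omega(\mathbf x)=\frac{\chi_0(x_0)}{n_1}\prod_{j=1}^L\sigma_{x_{j-1}x_j}\chi_j(x_j).
$$
The total weight is $\langle f\rangle$, where $f=\chi_0S(\chi_1S(\cdots S\chi_L))\in\mathcal T$. Also
$$
\widehat f(q)=\prod_{j=1}^Lb_{q_j,q_{j-1}}=:b>0 .
$$

Suppose that the $j$-th arrow is one-way, and let $f_j$ be obtained from $f$ by replacing $\chi_j$ with $\chi_jg_j$. Then $\widehat f_j(q)=b\cdot b_{q_{j-1},q_j}=0$.

Choose $K\ge3$ so that all trees occurring in $f$ and in the $f_j$ have at most $K$ edges. For small $\eta$, estimate (3.2) gives
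$$
\sum_{\mathbf x}\omega(\mathbf x)\ge\frac b2,\qquad \sum_{\mathbf x}\omega(\mathbf x)g_j(x_j)\le C\eta\quad\text{at each one-way step }j .
$$
In addition,
$$
\sum_{\mathbf x}\omega(\mathbf x)\sigma_{x_0x_1}^2\le C\langle\Theta\rangle\le C\eta .
$$
Call $\mathbf x$ *good* if $\sigma_{x_0x_1}\le M\sqrt\eta$ and $g_j(x_j)\le M\eta$ at each one-way step. By Markov's inequality, for a sufficiently large constant $M$ the good sequences have total weight at least $b/4$.

We now bound this weight from above. Let $\mu_j(x)$ be the total weight of the initial segments $(x_0,\ldots,x_j)$ which end at $x$ and meet the conditions concerning their first $j$ steps. Then $\mu_0\le A_0\chi_0$ with $A_0=1/n_1$. If $\mu_{j-1}\le A_{j-1}\chi_{j-1}$, the symmetry of the profile gives
$$
\mu_j(x)\le A_{j-1}\chi_j(x)\sum_y\chi_{j-1}(y)\sigma_{yx}=A_{j-1}\chi_j(x)g_j(x).
$$
At a one-way step, $\mu_j(x)=0$ unless $g_j(x)\le M\eta$, so we may take $A_j=M\eta A_{j-1}$. At any other step we may take $A_j=CA_{j-1}$. Summing $\mu_L$ over $[n]$ yields $b/4\le C\eta^kn/n_1$, which is the first inequality.

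Since the weight contains an average over $x_0\in N$, we may instead start the recursion from
$$
A_1=C\min(M\sqrt\eta,\sigma_{\max}).
$$
This gives the other two inequalities. $\blacksquare$

## 5. Construction of the models

Blocks of increasing sizes can imitate one-way arrows. A two-way arrow prescribes the ratio of two block sizes, however, and rounding these sizes to integers would be too costly. We avoid rounding by using partitions of the real line.

**Proposition 5.1.** *Let the system be reduced, and let $K\ge1$, $k=\min(\kappa,K)$ and $0<\eta\le1$. Put $W=1$ if all arrows leaving $q$ are one-way, and $W=\eta^{-1/2}$ otherwise. Whenever*
$$
n\ge C(n_1+W)\eta^{-k},
$$
*there is a model of size $(n,n_1)$ with $\mathcal E_K+\sigma_{\max}^2\le C\eta$.*

*Proof.* Consider the walks $v=(q_0,\ldots,q_j)$ from $q_0=q$ which have length $j\le K$ and satisfy $q_{i+1}\ne q_{i-1}$. They form a finite rooted tree. The color of $v$ is its last entry.

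Assign a mesh $\ell(v)$ to each walk, starting with $\ell=1$ at the root. If $v$ has color $p$ and its child $v'$ has color $p'$, put
$$
\ell(v')=\begin{cases}\ell(v)\,b_{p,p'}/b_{p',p}&\text{if }p\to p'\text{ is two-way},\\ \eta\,\ell(v)&\text{if it is one-way}.\end{cases}
$$
Then $c\eta^k\le\ell(v)\le C$.

We first construct an infinite profile. Its indices are the pairs $(v,J)$, where $J=[i\ell(v),(i+1)\ell(v))$ and $i\in\mathbb Z$. Such an index inherits the color of $v$ and its label. For $v,v'$ as above, the variance between $(v,J)$ and $(v',J')$, in either order, is
$$
\frac{b_{p',p}}{2W\ell(v)}\operatorname{Leb}\{(s,s')\in J\times J':|s-s'|\le W\}. \tag{5.1}
$$
All other variances are zero.

The sum of (5.1) over $J'$ is exactly $b_{p',p}$. Its sum over $J$ is $b_{p',p}\ell(v')/\ell(v)$. This equals $b_{p,p'}$ for a two-way arrow and $\eta b_{p',p}$ for a one-way arrow. Hence all row sums are at most $R$. Moreover, if an index $x$ has color $p$ and belongs to a walk of length less than $K$, then
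$$
\sum_{y\text{ of color }p'}\sigma_{xy}=b_{p',p}+O(\eta)\qquad\text{for every }p'. \tag{5.2}
$$
Here the parent of the walk accounts for the backtracking arrow, when that arrow exists.

The variance (5.1) is at most $C\ell(v')/W$. If all arrows leaving $q$ are one-way, then $\ell(v')\le C\eta$. Otherwise $W=\eta^{-1/2}$. In both cases $\sigma_{\max}^2\le C\eta$.

Let $N$ consist of $n_1$ consecutive intervals belonging to the root. Keep only the indices at distance at most $K$ from $N$ in the graph of nonzero variances. Their intervals lie in a window of length at most $n_1+CW$, so there are at most $C(n_1+W)\eta^{-k}$ of them. Add zero rows and columns to reach size $n$.

This truncation does not change $T(x)$ for $x\in N$ and trees $T$ with at most $K$ edges. By (2.2), (5.2) and induction, $T(x)=\widehat T(q)+O(\eta)$. The crossing terms in (2.1) are $O(\eta)$ by Lemma 3.1 and (3.1). $\blacksquare$

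## 6. Optimal rates

For finite $\kappa$, put
$$
\rho(n,n_1)=\begin{cases}(n_1/n)^{1/\kappa}&\text{if all arrows leaving }q\text{ are one-way},\\ (n_1/n)^{1/\kappa}+n^{-2/(2\kappa+1)}&\text{otherwise},\end{cases}
$$
with $\rho=n^{-2}$ when $\kappa=0$.

**Theorem 6.1.** *Let the system be reduced. Assume that it is resolving or that $t\ge2$.*

1. *Suppose that $\kappa<\infty$. For every sufficiently large $K$ there are $c,C>0$ such that every model satisfies*
$$
\mathcal E_K\ge c\,\rho(n,n_1).
$$
*Whenever $1\le n_1\le cn$, some model of size $(n,n_1)$, depending on $K$, satisfies $\mathcal E_K\le C\rho(n,n_1)$.*
2. *Suppose that $\kappa=\infty$. For every $k\ge1$ there are $K$ and $c>0$ such that every model satisfies $\mathcal E_K\ge c(n_1/n)^{1/k}$.*

*For an arbitrary reduced system and $t=1$, both statements hold with $\mathcal E_K+\sigma_{\max}^2$ in place of $\mathcal E_K$.*

*Proof.* Let $1\le k\le\kappa$ be finite. Proposition 4.1, applied to a walk with $k$ one-way arrows, gives
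$$
\mathcal E_K+\gamma_K\ge c(n_1/n)^{1/k}
$$
for large $K$.

Suppose that $\kappa<\infty$ and that some arrow $q\to p$ is two-way. Follow $q\to p\to q$ by a walk with $\kappa$ one-way arrows. Then $k'=\kappa$, and the second inequality in (4.1) gives
$$
\mathcal E_K+\gamma_K\ge cn^{-2/(2\kappa+1)}.
$$
The lower bounds now follow from Proposition 3.1 or, for the last assertion, from (3.1).

For the upper bound, put $\eta=A\rho(n,n_1)$ with a large constant $A$. If $\eta>1$, zero matrices suffice. Otherwise we check the size condition of Proposition 5.1. We have $n_1\eta^{-\kappa}\le A^{-\kappa}n$ if $\kappa\ge1$, and $n_1\le cn$ if $\kappa=0$. If all arrows leaving $q$ are one-way, then $W=1\le n_1$. Otherwise
$$
W\eta^{-\kappa}=\eta^{-\kappa-1/2}\le A^{-\kappa-1/2}n .
$$
Thus the condition holds when $A$ is large and $c$ is small. $\blacksquare$

**Example 6.1.** Take two colors with distinct labels. Let $b_{1,1},b_{2,1},b_{2,2}>0$ and $b_{1,2}=0$, and let $q=1$. Then $\kappa=1$, and the loop at $1$ is two-way. The optimal error for the joint \*-distribution of the blocks is of order $n_1/n+n^{-2/3}$.

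**Remark 6.1.** For $t\ge3$, the lower bounds hold without symmetry of the profile, provided that both row and column sums are at most $R$. The edges of $G_\pi$ are then oriented, while $\widehat T$ ignores orientations. Four changes are needed.

1. In Lemma 2.1, encode an edge pointing away from the root by $z_1\cdots z_1^*$, and an edge pointing toward it by $z_2^*\cdots z_2$. Every adapted block contains exactly one of the letters $z_1,z_2^*$, so the same induction applies.
2. In $\gamma_k$, include all products of $j$ factors equal to $S$ or its transpose $S^{\top}$, and include both $\sum_y\sigma_{xy}^3$ and $\sum_y\sigma_{yx}^3$. The proof of Lemma 3.1 is unchanged.
3. In Proposition 3.1, use the conjugates, by monomials in $z_1,z_1^*$, of
$$
z_1z_2z_1^*z_2^*,\qquad z_1z_2^*z_3z_1^*z_2z_3^*,\qquad z_1^*z_2z_3^*z_1z_2^*z_3 .
$$
They are nontrivial in the free group, and they produce all terms of $\gamma_K$.
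4. In Proposition 4.1, take $g_j=S^{\top}\chi_{j-1}$.

We return to symmetric profiles and identify what can be reached with the usual scaling of the variances.

**Theorem 6.2.** *Let $t\ge1$.*

1. *Every system has a convergent sequence of models.*
2. *Suppose that the system is finite and reduced, and that every color is accessible from $q$. It has a convergent sequence of models with $n\to\infty$ and $\sigma_{\max}=O(1/n)$ if and only if $B=DV$, where $D$ is nonnegative and diagonal with trace one, and $V$ is nonnegative and symmetric.*

*Proof.* Part (1) follows from Propositions 2.1 and 5.1 by a diagonal choice of $K$ and $\eta$.

Suppose that $B=DV$. As in [8, Theorem 4.1], take nonempty blocks $N_p$ with $|N_p|/n\to d_p$, variances $v_{p,p'}/n$ on $N_p\times N_{p'}$, and $N=N_q$. Convergence follows from (2.1), (2.2) and Lemma 3.1.

Conversely, take a convergent sequence with $\sigma_{\max}\le R/n$, enlarging $R$ if necessary. Let $\mathcal X$ be the compact space of unital homomorphisms $\xi:\mathcal T\to\mathbb R$ such that $0\le\xi(T)\le R^k$ for trees with $k$ edges. By the Stone–Weierstrass theorem, $\mathcal T$ is dense in $C(\mathcal X)$. Indices and colors define points $\xi_x$ and $\xi_p$ of $\mathcal X$. The points $\xi_p$ are distinct, since the system is reduced.

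Along a subsequence, the measures
$$
\nu_n=\frac1n\sum_x\delta_{\xi_x},\qquad \mu_n=\frac1n\sum_{x,y}\sigma_{xy}\delta_{(\xi_x,\xi_y)}
$$
converge weakly to a measure $\nu$ and a symmetric measure $\mu$. For $f,g\in\mathcal T$,
$$
\int f\otimes g\,d\mu=\int f\cdot Sg\,d\nu .
$$
This identity extends to bounded Borel functions $f$. Put $d_p=\nu(\{\xi_p\})$ and take for $f$ the indicator of $\xi_p$. By (2.2), $\mu(\{(\xi_p,\xi_{p'})\})=d_pb_{p',p}$. The symmetry of $\mu$ gives
$$
d_pb_{p',p}=d_{p'}b_{p,p'}. \tag{6.1}
$$

For $j\ge1$ and a nonnegative $f\in C(\mathcal X)$, regarded as a function of the index, the bound on the variances gives
$$
\langle S^jf\rangle\le R^j\int f\,d\nu_n .
$$
By (3.1), (3.2) and density, the left side tends to $\sum_p(B^j)_{p,q}f(\xi_p)$. Hence $(B^j)_{p,q}\le R^jd_p$. It follows that $d_p>0$ for every color which is the end of an arrow.

Set $v_{p,p'}=b_{p,p'}/d_p$ whenever $d_p>0$. Only $d_q$ can vanish. In that case the row of $B$ indexed by $q$ is zero, and we set $v_{q,p}=v_{p,q}$ for $p\neq q$ and $v_{q,q}=0$. By (6.1), $V$ is symmetric, and $B=DV$. Rescaling $D$ and $V$ by reciprocal constants makes the trace of $D$ equal to one. $\blacksquare$

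## 7. Circular Kesten distributions and their extensions

Let $\beta=(\beta_1,\beta_2,\ldots)$ be a bounded sequence of positive numbers. Consider the \*-distribution
$$
\Psi_1(\zeta^{\epsilon_1}\cdots\zeta^{\epsilon_m})=\sum_{\pi\in\mathcal{NC}^2_m(\epsilon_1,\ldots,\epsilon_m)}\ \prod_{V\in\pi}\beta_{d(V)}. \tag{7.1}
$$
The sum is over the noncrossing pair partitions joining starred to unstarred letters. The number $d(V)$ is the depth of $V$, outer pairs having depth one. By [8, Proposition 8.1], the circular Kesten distribution corresponds to $(\beta_1,\beta_2,\beta_2,\ldots)$.

**Theorem 7.1.** *Approximate (7.1) by one Gaussian matrix as in Definition 2.2, with a single label and $R\ge2\sup_j\beta_j$. Put*
$$
\kappa=\sup\{j:\beta_j\ne\beta_{j+2}\},\qquad\sup\emptyset=0 .
$$

1. *Suppose that $\kappa<\infty$, that $K$ is fixed and sufficiently large, and that $n_1/n$ is sufficiently small. The infimum of $\mathcal E_K$ over models of size $(n,n_1)$ is comparable to $(n_1/n)^{1/\kappa}$ if $\kappa\ge1$, and to $n^{-2}$ if $\kappa=0$.*
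2. *If $\kappa\ge1$, every convergent sequence of models has $n_1/n\to0$.*
3. *If $\kappa=\infty$, there is no $a>0$ and no sequence of models with $n\to\infty$ such that $\mathcal E_K=O(n^{-a})$ for every $K$.*
4. *A convergent sequence with $n\to\infty$ and $\sigma_{\max}=O(1/n)$ exists if and only if $\beta=(\beta_1,\beta_2,\beta_3,\beta_2,\beta_3,\ldots)$.*

*Proof.* Distribution (7.1) comes from the system with colors $1,2,\ldots$, one label, and $b_{j+1,j}=\beta_j$ as its only nonzero entries. Each color has one outgoing arrow, so the system is resolving.

Evaluating paths shows that two colors are equivalent exactly when the corresponding tails of $\beta$ coincide. In the reduced system, the arrow $[j]\to[j+1]$ is two-way exactly when $[j+2]=[j]$, that is, when $j>\kappa$. Thus $\kappa$ agrees with Definition 2.3, and (1)–(3) follow from Theorem 6.1.

If $\kappa\ge2$, the walk $[1]\to[2]\to[3]$ has $k'=1$. For a convergent sequence with $\sigma_{\max}=O(1/n)$, we have $\mathcal E_K+\gamma_K\to0$. This contradicts the third inequality in (4.1).

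If $\kappa\le1$, take three blocks with
$$
d_1=0,\qquad d_2=\frac{\beta_3}{\beta_2+\beta_3},\qquad d_3=\frac{\beta_2}{\beta_2+\beta_3}.
$$
Put $v_{1,2}=v_{2,1}=\beta_1/d_2$ and $v_{2,3}=v_{3,2}=\beta_2+\beta_3$, with all other entries zero. The nonzero entries of $DV$ are $b_{2,1}=\beta_1$, $b_{3,2}=\beta_2$ and $b_{2,3}=\beta_3$. The block model in the proof of Theorem 6.2 therefore converges to (7.1). $\blacksquare$

**Corollary 7.1.** *Let $\beta_1,\beta_2>0$ be distinct, and let $K$ be fixed and sufficiently large. The model of the circular Kesten distribution in [8, Theorem 8.1] has error $\mathcal E_K$ of exact order $n_1/n$. No symmetric variance profile with bounded row sums improves this by more than a constant factor.*

*Proof.* In that model, the sums of the variances over the blocks differ from the entries of $DV$, where $D=\operatorname{diag}(0,1)$, by $O(n_1/n)$. The crossing terms are $O(n^{-2})$ by Lemma 3.1. Hence $\mathcal E_K=O(n_1/n)$. The reverse inequality holds for every model by Theorem 6.1, since $\kappa=1$. $\blacksquare$

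## References

[1] D. Aldous, R. Lyons, Processes on unimodular random networks, *Electron. J. Probab.* 12 (2007).

[2] F. Benaych-Georges, Rectangular random matrices, related convolution, *Probab. Theory Related Fields* 144 (2009).

[3] V. Crismale, Y. G. Lu, É. Ricard, Periodicity, type II$_1$ factors and free Poisson laws in interacting Fock spaces, arXiv:2606.18162.

[4] H. Dell, M. Grohe, G. Rattan, Lovász meets Weisfeiler and Leman, ICALP 2018, arXiv:1802.08876.

[5] Z. Dvořák, On recognizing graphs by numbers of homomorphisms, *J. Graph Theory* 64 (2010).

[6] J. Grebík, I. Rocha, Fractional isomorphism of graphons, *Combinatorica* 42 (2022).

[7] R. Lenczewski, Random matrix model for free Meixner laws, arXiv:1305.3470.

[8] R. Lenczewski, Matricial circular systems and random matrices, arXiv:1311.6420.

[9] A. Nica, D. Shlyakhtenko, R. Speicher, Operator-valued distributions I. Characterizations of freeness, *Int. Math. Res. Not.* (2002).

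[10] A. Nica, R. Speicher, *Lectures on the Combinatorics of Free Probability*, Cambridge University Press, 2006.

[11] É. Ricard, The von Neumann algebra generated by $t$-gaussians, *Ann. Inst. Fourier* 56 (2006), arXiv:math/0601557.

[12] H. M. Russell, J. Tymoczko, The transition matrix between the Specht and web bases is unipotent with additional vanishing entries, *Int. Math. Res. Not.* (2019).

[13] D. Shlyakhtenko, Random Gaussian band matrices and freeness with amalgamation, *Int. Math. Res. Not.* (1996).

[14] D. Voiculescu, Limit laws for random matrices and free products, *Invent. Math.* 104 (1991).

[15] Y. Zhu, A graphon approach to limiting spectral distributions of Wigner-type matrices, *Random Structures Algorithms* 56 (2020).
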